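# Functional Gradient Boosting Learns Stable Residual Networks of Any Depth from Wide Noisy Outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

The method ResFGB of Nitanda and Suzuki grows a residual network by functional gradient steps, in order to learn deep models that additive boosting cannot. Its guarantees, and those of its successors, assume a weak learning condition. We show that for weak learners of any fixed degree this condition can fail by an exponential factor on a well-behaved deep target. We then remove the condition by changing the embedding: the features are whitened, and inputs of high leverage exit the network.

The resulting method learns, in polynomial time and under any input distribution, every residual network with polynomial blocks of bounded degree and polynomially bounded weights and activations that meets two conditions. The Jacobians between layers must be polynomially bounded on the data, and the output must be a well-conditioned injective image of what the blocks write. The depth is arbitrary, the blocks need not be tied or contractive, the head is unknown, and one class label per example suffices. Under a standard cryptographic assumption, neither condition can be dropped.

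## 1. Introduction

Gradient boosting (Friedman, 2001) and residual networks (He et al., 2016) both accumulate corrections. In boosting, each correction is a function of the input, so the result is shallow. In a residual network, each correction also reads the earlier ones. Nitanda & Suzuki (2018) combined the two in ResFGB, where each layer is a smoothed functional gradient and is never retrained. They expected this greedy procedure to gain the power of depth.

Their analysis assumes that every step finds an embedding that preserves the size of the functional gradient. It does not say which deep targets have this property. The motivating question therefore remained open: *if the labels come from a deep residual network, can functional gradient boosting with shallow blocks learn it?*

In this paper we give a positive answer for a broad class of networks. Consider a target
$$\phi_0=Ex,\qquad \phi_l=\phi_{l-1}+V_l\,q_l(\phi_{l-1}),\qquad \mathbb E[Y\mid X=x]=w^\top\phi_L+b, \tag{1}$$
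where the $q_l$ are polynomial maps of bounded degree and all parameters are unknown. Suppose that the Jacobians $\partial\phi_l/\partial\phi_j$ are polynomially bounded on the data, and that $w^\top[V_1,\dots,V_L]$ is injective and well conditioned. We prove that ResFGB with a suitable embedding learns (1) in polynomial time, for any input distribution and any zero-mean label noise of bounded variance. The injectivity condition requires at least as many outputs, or classes, as the blocks have output directions in total. Without it the problem is cryptographically hard.

The main obstacle is the propagation of errors. Stability provides a shallow block that corrects the first $l$ layers, but only at inputs where the first $l-1$ layers are already accurate. Boosting gives accuracy only on average. The few inaccurate inputs corrupt the fit of the next layer, and their number can grow geometrically with the depth.

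Our key observation is that the correcting block, although unknown, lies in a known finite-dimensional space, and its length at each input is comparable to the error there. An input with an unusually large error therefore has high leverage, which can be measured without labels. We let such inputs exit. The losses at successive layers then add up instead of multiplying.

**Related work.** Layerwise boosting of residual networks has been analyzed under weak learning conditions by Huang et al. (2018), Nitanda & Suzuki (2018), Suggala et al. (2020) and Zozoulenko et al. (2025). Multicalibration methods also feed predictions back to the weak learner. They are known to reach approximate stationarity (Haimovich et al., 2026; Globus-Harris & Livni Navon, 2026), which gives Bayes optimality under a weak learning condition (Globus-Harris et al., 2023).

Distribution-free kernel methods for deep networks have a cost at least exponential in the depth (Zhang et al., 2016). Hierarchical targets with scalar output are learnable at up to logarithmic depth under distributional assumptions (Allen-Zhu & Li, 2023; Ren et al., 2026).

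The closest results are two that allow arbitrary depth. Rivest & Sloan (1994) learn any Boolean circuit when a teacher presents its gates one at a time, and they prevent error propagation by abstaining. Daniely (2026) learns an unknown hierarchy of binary labels with a residual network, when every example carries all its labels without noise. He raises supervision by a single label as a problem for future work. Our hidden units are real-valued, their order is unknown, and they are seen only through an unknown linear map and noise. This covers hierarchies of bounded fan-in with one label per example. It does not cover Daniely's threshold gates of unbounded fan-in.

We take the idea of abstention from Rivest and Sloan. The leverage test goes back to outlier removal (Blum et al., 1998) and to regression with abstention (Strehl & Littman, 2007). Correlating the residual with a direction that points to the target is the argument behind GLMtron (Kakade et al., 2011). Our correcting block is the gradient of a quadratic penalty on the layer equations, as in the method of auxiliary coordinates (Carreira-Perpiñán & Wang, 2014). Jacobian bounds on the data were used by Wei & Ma (2019) to control sample complexity. Here they also control running time.

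## 2. Preliminary

This section fixes the learning problem, the boosting step and the class of targets. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $S^+$ for the pseudoinverse. All sets and maps are Borel.

**Problem setting.** Examples $(X,Y)$ are drawn from a distribution $\nu$ on $\mathcal X\times\mathbb R^c$, where $\mathcal X\subset\mathbb R^d$ and $\mathbb E\|Y\|^2\le1$. The marginal $\nu_X$ is arbitrary. In classification, $Y$ is a one-hot vector. We want to learn a target $f:\mathcal X\to\mathbb R^c$ with $\|f(x)\|\le 1$. Its misspecification is
$$\omega=\mathbb E\,\big\|\mathbb E[Y\mid X]-f(X)\big\|.$$
For $\mathcal A\subset\mathcal X$ we put $\|u\|_{\mathcal A}^2=\int_{\mathcal A}\|u\|^2d\nu_X$.

**Functional gradient.** We use the squared loss, features of the form $(x,s(x))$, and a fixed head that reads off the prediction $s(x)\in\mathbb R^c$. On a batch $(x_i,y_i)_{i=1}^m$, the functional gradient at $x_i$ is $s(x_i)-y_i$. ResFGB smooths it with a kernel $K$ and makes the update
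$$s\leftarrow s+\frac1m\sum_{i=1}^m\big(y_i-s(x_i)\big)K(x_i,\cdot). \tag{2}$$
The kernel is an inner product of embeddings of the current features, so each step adds a residual layer. Our embeddings are built from a fixed *dictionary* $\psi:\mathcal X\times\mathbb R^c\to\mathbb R^D$. A *block* is a map $C\psi$ with $C\in\mathbb R^{c\times D}$.

**Stable networks.** A network of degree $k$ with $h$ neurons is a map $z(x)=(z^1,\dots,z^L)\in\mathbb R^h$ defined by
$$z^l=\sigma\big(g^l(x,z^1,\dots,z^{l-1})\big).$$
Here each $g^l$ is a polynomial map of degree at most $k$, and $\sigma$ is an increasing bijection of $\mathbb R$ applied coordinatewise. The case $\sigma=\mathrm{id}$ covers (1). The case $k=1$ covers ordinary dense networks. With $\theta=\sigma^{-1}$ and $g=(g^1,\dots,g^L)$, define for $s\in\mathbb R^h$
$$\rho(x,s)=g(x,s)-\theta(s),\qquad H(x,s)=-\partial_s\rho(x,s).$$
Then $\rho(x,z(x))=0$, and $H$ is block lower triangular.

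**Definition 1.** Let $\kappa\ge1$. The network is *$\kappa$-stable* if $\theta$ is $C^1$ with $1/\kappa\le\theta'\le\kappa$, and for all $x\in\mathcal X$ and all $s$ with $\|s-z(x)\|\le1$,
$$\|H(x,z(x))^{-1}\|\le\kappa,\qquad \|H(x,s)\|\le\kappa,\qquad \|H(x,s)-H(x,z(x))\|\le\kappa\|s-z(x)\|. \tag{3}$$

The first inequality is the substantive one. The matrix $H^{-1}$ is the derivative of the neurons with respect to the biases. It is bounded only at the true activations, so the product of the Lipschitz constants of the layers may be exponentially large.

We call $f$ a *$\kappa$-stable target* if it is obtained from such a network in one of two ways.

* **(a)** $\sigma=\mathrm{id}$ and $f(x)=Rz(x)+Ux+b$. The parameters $R,U,b$ are unknown, and $R\in\mathbb R^{c\times h}$ is injective with singular values in $[1/\kappa,\kappa]$.
* **(b)** $\sigma$ is known, $c=h\le\kappa$, and $f$ lists the coordinates of $z/h$ in an unknown order.

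In case (a), the *standard dictionary* consists of the monomials of degree at most $2k-1$ in $(x,s)$. In case (b), it also contains their products with $\theta(hs_j)$, $\theta'(hs_j)$ and $\theta(hs_j)\theta'(hs_j)$ for each $j$. In both cases $D\le(d+c)^{O(k)}$.

## 3. Basic Property of Stable Networks

We first show that stable networks can violate weak learning. We then identify a local property that they always have.

**Failure of weak learning.** Call a function a *$q$-junta* if it depends on at most $q$ input coordinates. Polynomials of degree $q$ and trees of depth $q$ are sums of $q$-juntas.

**Proposition 1.** *Fix $q$. For every $n\ge q+2$ there are an input distribution and an $O_q(1)$-stable network $z$ of degree $5$, with $\sigma=\mathrm{id}$, values in $[-1,1]^h$ and $d,h=O_q(n)$, that have the following property. Let $f=z/\sqrt h$. By setting some coordinates of $f$ to zero one obtains a function $\tilde f$ with*
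$$\mathbb P[\tilde f(X)\ne f(X)]\le2^{q+1-n},\qquad \mathbb E\|\tilde f(X)\|^2\ge1/h,$$
*and $\mathbb E[\tilde f(X)\,p(X)]=0$ for every $q$-junta $p$.*

With labels $Y=f(X)$, the initial predictor $s=0$ has squared error at least $1/h$, and no block of degree $q$ lowers it by more than $2^{q+1-n}$. With labels $Y=\tilde f(X)$, the population version of (2) never leaves $s=0$, whichever embedding of degree $q$ it uses. Our method will learn both problems with a dictionary of degree $9$.

**Nested attraction.** The following condition replaces weak learning. It concerns only the target and the dictionary.

**Assumption 1.** There are $\gamma,r\in(0,1]$, orthogonal projections $P_0=0,P_1,\dots,P_L=I$ of $\mathbb R^c$, and blocks $F_1,\dots,F_L$ with the following property. For every $l$, $x\in\mathcal X$ and $s\in\mathbb R^c$ such that $\|P_{l-1}(f(x)-s)\|\le r$, the vector $e=P_l(f(x)-s)$ satisfies
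$$\langle F_l(x,s),e\rangle\ge\gamma\|e\|^2,\qquad \|F_l(x,s)\|\le\|e\|. \tag{4}$$

In words, once level $l-1$ is roughly correct at an input, some block points toward the exact value of level $l$. The learner knows neither the projections nor the blocks.

**Proposition 2.** *Every $\kappa$-stable target of depth $L$ satisfies Assumption 1 for the standard dictionary, with $\gamma=1/(12\kappa^{12})$ and $r=1/(4\kappa^3)$.*

The case $L=1$ of Assumption 1 describes the fixed point of a single globally attracting block. Stable networks go strictly beyond this case. For the target of Proposition 1 and blocks of degree $q$, averaging (4) at $s=0$ with $L=1$ would force $\gamma\le h2^{q+1-n}$.

## 4. Algorithm Description

The method is the sample-splitting form of ResFGB with one extra feature, a bit recording whether the input is still *active*. We write $\mathcal X_t$ for the set of inputs active after $t$ layers. An input that exits keeps its current prediction.

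> **Algorithm 1: Gated ResFGB**
>
> **Input:** dictionary $\psi$, number of layers $T$, batch sizes $N$ and $m$.
>
> Set $s_0=0$ and $\mathcal X_0=\mathcal X$. For $t=0,\dots,T-1$:
>
> 1. Put $\psi_t(x)=\psi(x,s_t(x))$. Draw fresh inputs $x'_1,\dots,x'_N$ and set
> $$S_t=\sum_{i:\,x_i'\in\mathcal X_t}\psi_t(x'_i)\psi_t(x'_i)^\top.$$
> 2. Set
> $$\mathcal X_{t+1}=\{x\in\mathcal X_t:\ \psi_t(x)\in\operatorname{range}S_t,\ \ \psi_t(x)^\top S_t^+\psi_t(x)\le1\},$$
> $$\iota_t(x)=\mathbf 1[x\in\mathcal X_{t+1}]\,(S_t^+)^{1/2}\psi_t(x).$$
> 3. Draw fresh examples $(x_i,y_i)_{i=1}^m$ and set
> $$A_t=\arg\min_A\ \frac1m\sum_{i=1}^m\|y_i-s_t(x_i)-A\iota_t(x_i)\|^2+\frac1N\|A\|_F^2.$$
> 4. Set $s_{t+1}=s_t+A_t\iota_t$.
>
> **Return** $s_T$ and $\mathcal X_T$.

Steps 3 and 4 are exactly the functional gradient step (2). The kernel is
$$K_t(x,x')=\psi_t(x)^\top(G_t+S_t/N)^+\psi_t(x')\qquad (x,x'\in\mathcal X_{t+1}), \tag{5}$$
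and zero elsewhere, where $G_t=\frac1m\sum_{i:\,x_i\in\mathcal X_{t+1}}\psi_t(x_i)\psi_t(x_i)^\top$.

**Choice of embedding.** The original method selects its embedding by a nonconvex fit to the functional gradient. Ours is computed from the current features by linear algebra. Note that $\|\iota_t\|\le1$. For any block $F=C\psi$, the matrix $B=CS_t^{1/2}$ satisfies
$$F(x,s_t(x))=B\iota_t(x)\ \text{ on }\mathcal X_{t+1},\qquad \|B\|_F^2=\sum_{i:\,x_i'\in\mathcal X_t}\|F(x_i',s_t(x_i'))\|^2. \tag{6}$$
Hence a block that is small on average is small at *every* input that remains active. By (4), the same is then true of the error.

## 5. Convergence Analysis

We first state the guarantee under Assumption 1, then apply it to deep networks, and finally show that the conditions on the network are needed. The proofs are in the Appendix.

**Convergence under nested attraction.**

**Theorem 1.** *Let Assumption 1 hold, and let $0<\epsilon\le r$ and $N\ge T\ge L$. Then Algorithm 1 satisfies*
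$$\mathbb E\,\nu_X(\mathcal X\setminus\mathcal X_T)\le 2DT/N.$$
*Moreover, $\|s_T(x)-f(x)\|\le\epsilon$ holds simultaneously for all $x\in\mathcal X_T$, except with probability at most*
$$\frac{LTN}{\gamma^2\epsilon^2}\left[40\exp\Big(-\frac{\gamma^2T}{4L}\Big)+\frac{123N^2}{\gamma^4}\Big(\omega^2+\frac{16}m\Big)\right]. \tag{7}$$

For $\delta\in(0,1)$ and a large absolute constant $C_0$, choose
$$T=\Big\lceil\frac{C_0L}{\gamma^2}\log\frac{2LD}{\gamma\epsilon\delta}\Big\rceil,\qquad N=\Big\lceil\frac{4DT}{\epsilon\delta}\Big\rceil,\qquad m=\Big\lceil\frac{C_0LTN^3}{\gamma^6\epsilon^2\delta}\Big\rceil. \tag{8}$$
If $\omega^2\le1/m$, then (7) is at most $\delta/2$. By Markov's inequality, the inputs that exit have mass at most $\epsilon$ with probability at least $1-\delta/2$.

**Learning deep networks.** Together with Proposition 2, this gives our main result.

**Theorem 2.** *There is a quantity $Q=\mathrm{poly}\big((d+c)^k,\kappa,1/\epsilon,1/\delta\big)$ with the following property. Let $\epsilon,\delta\in(0,1)$, let $f$ be a $\kappa$-stable target of degree $k$ and any depth, and let $\omega\le1/Q$. Run Algorithm 1 with the standard dictionary and suitable parameters depending only on $d,c,k,\kappa,\epsilon,\delta$. It uses at most $Q$ examples, arithmetic operations and dictionary evaluations, and with probability at least $1-\delta$,*
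$$\nu_X(\mathcal X_T)\ge1-\epsilon\qquad\text{and}\qquad\|s_T(x)-f(x)\|\le\epsilon\ \text{ for all }x\in\mathcal X_T.$$
*In particular, the projection of $s_T$ onto the unit ball has mean squared distance at most $\epsilon^2+4\epsilon$ from $f$.*

**Remark.** (i) The depth enters $Q$ polynomially, through $L\le h\le c$. (ii) Membership in $\mathcal X_T$ is computed in the forward pass. The accuracy guarantee on active inputs therefore survives any change of the test distribution on $\mathcal X$. (iii) In case (a) with rational data, the bit complexity is also polynomial if the states are rounded after each layer; see Appendix B.2. (iv) We have not optimized the exponents.

**Corollary 1 (residual networks).** *Fix $k$, and consider (1) with $\phi_l\in\mathbb R^p$, blocks of degree at most $k$, and output in the unit ball. Suppose that all weights and coefficients are bounded by $\Lambda\ge 1$, and that*
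$$\|\phi_l\|\le\Lambda,\qquad\|\partial\phi_l/\partial\phi_j\|\le\Lambda\qquad(j\le l,\ x\in\mathcal X).$$
*Suppose also that $w^\top[V_1,\dots,V_L]$ is injective with least singular value at least $1/\Lambda$. Then Algorithm 1 learns the network in time $\mathrm{poly}(d,c,p,\Lambda,1/\epsilon,1/\delta)$.*

**Corollary 2 (circuits).** *Let $z(x)\in\{0,1\}^h$ list the gate values of a Boolean circuit of bounded fan-in. Suppose that the vector of class probabilities is $Rz(x)+b$, where $R$ is injective with singular values in $[1/\Lambda,\Lambda]$. Then Algorithm 1 learns these probabilities from one class label per example in time $\mathrm{poly}(d,c,\Lambda,1/\epsilon,1/\delta)$, without knowing the circuit, $R$ or $b$.*

For example, the label may be a uniformly random true statement of the form "gate $j$ has value $v$". The circuit can be arbitrary, so these targets include P-complete ones. Additive boosting with polynomials of bounded degree cannot even represent a long parity.

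**Corollary 3 (dense sigmoid networks).** *Let $z=\sigma(Wz+Ux+b)$, where $W$ is strictly lower triangular and $\sigma$ is the logistic function. Suppose that on $\mathcal X$ all preactivations lie in $[-B,B]$, and that $\|W\|$ and $\|\partial z/\partial b\|$ are at most $\Lambda$. Suppose that each example reveals a uniformly random index $j$ and one bit with mean $z_j(x)$. Then Algorithm 1 learns all neurons in time $\mathrm{poly}(d,h,\Lambda,e^B,1/\epsilon,1/\delta)$.*

**Necessity of the conditions.** We assume that there is a pseudorandom function family computed by Boolean formulas of polynomial size. This follows, for example, from the decisional Diffie–Hellman assumption (Naor & Reingold, 2004). No polynomial-time algorithm can predict such a function with probability $2/3$ from uniformly random examples.

**Proposition 3.** *Under this assumption, no algorithm learns the targets of case (a) with $k\le 6$ to mean squared error $\epsilon$, with probability $0.9$ and in time $\mathrm{poly}(d,c,h,\kappa,1/\epsilon)$, if either of the following requirements is removed:*

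1. *that $R$ is injective with least singular value at least $1/\kappa$;*
2. *that $\|H(x,z(x))^{-1}\|\le\kappa$.*

The second part shows that a wide output alone does not make the problem easy.

## 6. Conclusion

We have shown that greedy functional gradient steps with shallow blocks can learn stable networks of arbitrary depth, with no weak learning assumption and no assumption on the input distribution. The added ingredient is a leverage test, which turns accuracy on average into accuracy at every active input. The result uses the squared loss, a wide output, and either polynomial blocks or a known smooth invertible activation. It does not cover ReLU blocks, or a softmax applied after an unknown head.

# Appendix

## A. Auxiliary Lemmas

The first lemma is a standard exchangeability bound for leverage scores.

**Lemma A.** *Let $v_0,\dots,v_N$ be i.i.d. vectors in $\mathbb R^D$, and let $S=\sum_{i=1}^Nv_iv_i^\top$. The probability that $v_0\notin\operatorname{range}S$ or $v_0^\top S^+v_0>1$ is at most $2D/N$.*

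*Proof.* Put $\bar S=S+v_0v_0^\top$ and $\ell_i=v_i^\top\bar S^+v_i$. Since $\sum_{i=0}^N\ell_i=\operatorname{rank}\bar S\le D$, exchangeability gives $\mathbb E\ell_0\le D/(N+1)$. Also, $\ell_0=v_0^\top a$ for any $a$ with $\bar Sa=v_0$.

If $v_0\notin\operatorname{range}S$, take $a\in\ker S$ with $v_0^\top a=1$. This gives $\ell_0=1$. Otherwise put $u=v_0^\top S^+v_0$ and take $a=S^+v_0/(1+u)$. This gives $\ell_0=u/(1+u)$. The event in the lemma thus implies $\ell_0>1/2$, and Markov's inequality finishes the proof. ∎

The second lemma concerns ridge regression. Its first part explains why the algorithm need not know the projections: a single fit is optimal for all of them at once.

**Lemma B.** *Let $\iota:\mathcal X\to\mathbb R^D$ vanish outside $\mathcal A$ and satisfy $\|\iota\|\le1$. Let $s$ be bounded, and put*
$$u=f-s,\qquad\Gamma=\mathbb E[\iota\iota^\top],\qquad\bar A=\mathbb E[u\iota^\top](\Gamma+I/N)^{-1}.$$

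*(i) For all matrices $P$ and $B$ of matching sizes,*
$$\|Pu-P\bar A\iota\|_{\mathcal A}^2+\tfrac1N\|P\bar A\|_F^2\le\|Pu-B\iota\|_{\mathcal A}^2+\tfrac1N\|B\|_F^2 .$$

*(ii) The matrix $A$ computed in Step 3 from $m$ fresh examples satisfies*
$$\mathbb E\|A-\bar A\|_F^2\le N^2\Big(\omega^2+\frac{8+2\|u\|_{\mathcal A}^2}{m}\Big).$$

*Proof.* (i) The right side is minimized at $B=\mathbb E[Pu\iota^\top](\Gamma+I/N)^{-1}=P\bar A$.

(ii) Let $\hat\Gamma$ be the empirical version of $\Gamma$, and put $\xi_i=(y_i-s(x_i)-\bar A\iota(x_i))\iota(x_i)^\top$. The normal equations give
$$(A-\bar A)(\hat\Gamma+I/N)=\frac1m\sum_i\xi_i-\frac{\bar A}N,\qquad \frac{\bar A}N=\mathbb E[(u-\bar A\iota)\iota^\top].$$
Hence $\mathbb E\xi_i-\bar A/N=\mathbb E[(Y-f)\iota^\top]$, whose Frobenius norm is at most $\omega$. By (i) with $P=I$ and $B=0$,
$$\mathbb E\|\xi_i\|_F^2\le2\,\mathbb E\|Y-f\|^2+2\|u-\bar A\iota\|_{\mathcal A}^2\le8+2\|u\|_{\mathcal A}^2.$$
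The claim follows from the independence of the $\xi_i$ and from $\|(\hat\Gamma+I/N)^{-1}\|\le N$. ∎

## B. Proofs

### B.1. Proofs of Section 3

*Proof of Proposition 1.* Put $a=4^{-q-1}$.

**The distribution.** The input consists of a nonzero $u\in\{0,1\}^n$ and signs $\eta_{j,i},\xi_{j,i}$ for $j\le n$ and $i\le q+1$. Let $\tau$ be the first index with $u_\tau=1$.

Draw $u$ with probability proportional to $4^\tau$. Given $u$, draw independent signs $\beta_j$ with
$$\mathbb E[\beta_j\mid u]=a\,(-1)^{u_1+\dots+u_{j-1}}\,4^{j-\tau}\,\mathbf 1[j-q-1\le\tau\le j].$$
This number lies in $[-1,1]$. Independently for each $j$, draw $(\eta_{j,i})_i$ uniformly subject to $\prod_i\eta_{j,i}=\beta_j$. The signs $\xi_{j,i}$ are uniform and independent of everything else.

Since $\mathbb P[\tau=j]$ is proportional to $2^j$, we have $\mathbb P[\tau\le q+1]\le2^{q+1-n}$.

**The network.** Put $\zeta_0=0$, and write $\pi_{j,0}$ for $\zeta_{j-1}$. For $j=1,\dots,n$ and $i=1,\dots,q+1$, define the following neurons, each in its own layer:
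$$\pi_{j,i}=\pi_{j,i-1}\eta_{j,i},\qquad y_{j,0}=u_j\big(a(1-\zeta_{j-1}^2)+\zeta_{j-1}\pi_{j,q+1}\big),\qquad y_{j,i}=y_{j,i-1}\xi_{j,i},$$
$$v_j=\zeta_{j-1}+(1-\zeta_{j-1}^2)\,y_{j,q+1}/a,\qquad \zeta_j=(5v_j^3-3v_j^5)/2 .$$
By induction on $j$,
$$\zeta_j=v_j=\mathbf 1[\tau\le j]\prod_i\xi_{\tau,i},$$
and $y_{j,0}$ equals $0$ if $\tau>j$, equals $a$ if $\tau=j$, and equals $u_j\beta_j$ if $\tau<j$.

The derivative of $(5v^3-3v^5)/2$ vanishes at $0$ and $\pm1$. At the true activations, $H$ is therefore block diagonal, with unit triangular blocks whose sizes and entries are $O_q(1)$. At nearby states it is banded, with bandwidth, entries and Lipschitz constants of the entries all $O_q(1)$. So the network is $O_q(1)$-stable.

**Orthogonality.** Let $p$ be a $q$-junta. Given $(u,\eta)$, each of $\zeta_j,v_j,\pi_{j,i}$ is a multiple of $\prod_i\xi_{\tau,i}$. The function $p$ misses one of these $q+1$ factors, so these neurons are orthogonal to $p$.

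Next consider $y_{j,i}$ with $j\ge q+2$. Given $(u,\beta)$, any $q$ of the signs $\eta$ are independent and uniform. Averaging first over $\xi$ and then over $\eta$ gives $\mathbb E[y_{j,i}\,p]=\mathbb E[y_{j,0}\,\tilde p(u)]$ for some $q$-junta $\tilde p$. Moreover, $\mathbb P[u]\,\mathbb E[y_{j,0}\mid u]$ is a constant multiple of
$$u_j\,(-1)^{u_{j-q-1}+\dots+u_{j-1}}\,\mathbf 1[u_i=0\text{ for all }i<j-q-1].$$
The function $\tilde p$ misses one of the $q+1$ coordinates in the exponent. Summing over that coordinate gives zero.

Let $\tilde f$ be $f$ with the coordinates $y_{j,i}$, $j\le q+1$, set to zero. These coordinates already vanish unless $\tau\le q+1$. Finally, $|\zeta_n|=1$, so $\|\tilde f\|^2\ge1/h$. ∎

*Proof of Proposition 2.* We first construct the blocks in the coordinates of the neurons, and then change basis.

Fix $x$, $l$ and $s\in\mathbb R^h$, and write $z=z(x)$. Let $e'$ be the part of $z-s$ in the first $l-1$ layers, and $e''$ its part in layer $l$. Assume $\|e'\|\le1/(4\kappa^2)$.

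**Step 1: the first $l-1$ layers.** Let $\rho_<$ be the part of $\rho$ in these layers, and $H_<$ the corresponding leading block of $H$. Both depend only on the first $l-1$ layers of $s$. We may therefore apply (3) with the remaining layers set to those of $z$.

Put $H_*=H_<(z)$. By triangularity, $H_*^{-1}$ is a block of $H(z)^{-1}$, so $\|H_*e'\|\ge\|e'\|/\kappa$. Since $\rho(z)=0$, we have $\rho_<(s)=\bar He'$, where $\bar H$ is the average of $H_<$ over the segment from $z$ to $s$. By (3), both $\bar He'$ and $H_<(s)e'$ differ from $H_*e'$ by at most
$$\kappa\|e'\|^2\le\frac{\|e'\|}{4\kappa}\le\frac{\|H_*e'\|}4.$$
Their inner product is thus at least $\frac7{16}\|H_*e'\|^2$. Consequently $F'=\kappa^{-2}H_<(s)^\top\rho_<(s)$ satisfies
$$\langle F',e'\rangle\ge\gamma_0\|e'\|^2,\qquad\|F'\|\le\|e'\|,\qquad\text{where }\gamma_0=1/(3\kappa^4).$$

**Step 2: layer $l$.** Write
$$\rho^l(s)=[\theta(z^l)-\theta(s^l)]+[g^l(x,s)-g^l(x,z)].$$
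The second bracket has norm at most $\kappa\|e'\|$, because $-\partial_sg^l$ is a block of $H$ that depends only on the first $l-1$ layers. Since $1/\kappa\le\theta'\le\kappa$ on all of $\mathbb R$, we obtain, for $e''$ of any size,
$$\langle\rho^l,e''\rangle\ge\frac{\|e''\|^2}{\kappa}-\kappa\|e'\|\|e''\|\ge\frac{\|e''\|^2}{2\kappa}-\frac{\kappa^3}2\|e'\|^2,\qquad\|\rho^l\|\le\kappa(\|e'\|+\|e''\|).$$
Let $\Pi_l$ be the coordinate projection onto the first $l$ layers, and put $\tilde F_l=\frac12(F',\ \gamma_0\kappa^{-3}\rho^l,\ 0)$. Adding the bounds of the two steps gives
$$\langle\tilde F_l,\Pi_l(z-s)\rangle\ge\frac{\|\Pi_l(z-s)\|^2}{12\kappa^8},\qquad\|\tilde F_l\|\le\|\Pi_l(z-s)\|. \tag{9}$$

**Step 3: change of basis.** In case (a), add $c-h$ identically zero neurons to the first layer, and extend $R$ by an orthonormal basis of the orthogonal complement of its range. This preserves all hypotheses. In case (b), let $R$ be the permutation matrix divided by $h$, and let $U=0$ and $b=0$. In both cases $f=Rz+Ux+b$, where $R$ is square with singular values in $[1/\kappa,\kappa]$.

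Put $M_l=\Pi_lR^{-1}$, and let $P_l$ be the orthogonal projection onto its row space. The nonzero part of $M_lM_l^\top$ is a principal submatrix of $R^{-1}R^{-\top}$. Hence
$$\kappa^{-1}\|P_lv\|\le\|M_lv\|\le\kappa\|P_lv\|\qquad\text{for all }v.$$
For $s\in\mathbb R^c$, put $\hat s=R^{-1}(s-Ux-b)$, so that $\Pi_l(z-\hat s)=M_l(f-s)$. Define
$$F_l(x,s)=\kappa^{-2}M_l^\top\tilde F_l(x,\hat s).$$
If $\|P_{l-1}(f-s)\|\le1/(4\kappa^3)$, then (9) applies to $\hat s$. It yields (4) with $\gamma=1/(12\kappa^{12})$.

It remains to check that $F_l$ is a block. Its coordinates are linear combinations of the functions
$$g_i-\theta(\hat s_i),\qquad\theta'(\hat s_i)\big(g_i-\theta(\hat s_i)\big),\qquad(\partial_ig_j)\big(g_j-\theta(\hat s_j)\big),$$
with $g$ and its derivatives evaluated at $(x,\hat s)$. In both cases these lie in the span of the standard dictionary. ∎

### B.2. Convergence under nested attraction

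*Proof of Theorem 1.* Condition on the first $t$ rounds and apply Lemma A to the vectors $\mathbf 1[x\in\mathcal X_t]\psi_t(x)$. This gives $\mathbb E\,\nu_X(\mathcal X_t\setminus\mathcal X_{t+1})\le2D/N$. Summing over $t$ proves the first claim.

For the second claim, put $\Delta=N^2(\omega^2+16/m)$. We may assume $\Delta\le T^{-2}$, since otherwise (7) exceeds one. Let $\bar A_t$ be the matrix of Lemma B for $(\iota_t,\mathcal X_{t+1},s_t)$, and define
$$Z_t=\|A_t-\bar A_t\|_F,\qquad e_{l,t}=P_l(f-s_t),\qquad E_{l,t}=\|e_{l,t}\|_{\mathcal X_t},\qquad U_{l,t}=\sup_{x\in\mathcal X_t}\|e_{l,t}(x)\|,$$
where the supremum over the empty set is zero. Lemma B(i) with $B=0$ gives
$$\|e_{l,t}-P_l\bar A_t\iota_t\|_{\mathcal X_{t+1}}\le E_{l,t},\qquad\|P_l\bar A_t\|_F\le\sqrt N\,E_{l,t}. \tag{10}$$
Since $\|\iota_t\|\le1$, we also have
$$E_{l,t+1}\le\|e_{l,t}-P_l\bar A_t\iota_t\|_{\mathcal X_{t+1}}+Z_t. \tag{11}$$

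**Step 1: a priori bounds.** We claim that for all $l$ and $t$,
$$\mathbb EE_{l,t}^2\le4,\qquad\mathbb EZ_t^2\le\Delta. \tag{12}$$
We have $E_{l,t}\le E_{L,t}$ and $E_{L,0}\le1$. Suppose that $(\mathbb EE_{L,t}^2)^{1/2}\le1+t\sqrt\Delta$, which is at most $2$. Then Lemma B(ii) gives $\mathbb EZ_t^2\le\Delta$. By (10), (11) and Minkowski's inequality, $(\mathbb EE_{L,t+1}^2)^{1/2}\le1+(t+1)\sqrt\Delta$. This proves (12) by induction.

**Step 2: one round.** Let $\mathbb E_t$ denote expectation given the first $t$ rounds. We show that on the event $U_{l-1,t}\le\epsilon$,
$$\mathbb E_tE_{l,t+1}^2\le\Big(1-\frac{\gamma^2}4\Big)E_{l,t}^2+\frac5{\gamma^2}\,\mathbb E_tZ_t^2, \tag{13}$$
$$\mathbb E_tU_{l,t+1}^2\le\frac{6N}{\gamma^2}E_{l,t}^2+3\,\mathbb E_tZ_t^2. \tag{14}$$

On this event, (4) holds at $(x,s_t(x))$ for every $x\in\mathcal X_t$, because $\epsilon\le r$. Let $B$ be the matrix given by (6) for the block $F_l$. The second inequality of (4) gives
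$$\mathbb E_t\|B\|_F^2\le NE_{l,t}^2. \tag{15}$$
At every point of $\mathcal X_{t+1}$, (4) and (6) give
$$\|e_{l,t}-\tfrac\gamma2B\iota_t\|^2\le(1-\tfrac34\gamma^2)\|e_{l,t}\|^2.$$
Apply Lemma B(i) with the comparison matrix $\frac\gamma2B$, and use (15). We obtain
$$\mathbb E_t\|e_{l,t}-P_l\bar A_t\iota_t\|_{\mathcal X_{t+1}}^2\le\Big(1-\frac{3\gamma^2}4\Big)E_{l,t}^2+\frac{\gamma^2}4E_{l,t}^2=\Big(1-\frac{\gamma^2}2\Big)E_{l,t}^2.$$
Now (13) follows from (11) and the inequality $(a+b)^2\le(1+\gamma^2/4)a^2+(1+4/\gamma^2)b^2$.

For (14), let $x\in\mathcal X_{t+1}$. By the first inequality of (4) and by (6),
$$\gamma\|e_{l,t}(x)\|\le\|B\iota_t(x)\|\le\|B\|_F.$$
By (10), the update changes $e_{l,t}(x)$ by at most $\sqrt NE_{l,t}+Z_t$. Hence
$$U_{l,t+1}\le\|B\|_F/\gamma+\sqrt NE_{l,t}+Z_t.$$
Squaring and using (15) gives (14).

**Step 3: all levels.** Put $\tau=\lfloor T/L\rfloor$. Fix $l$. For $t\ge(l-1)\tau$, let $I_t$ be the indicator of the event
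$$U_{l-1,u}\le\epsilon\quad\text{for all }u\text{ with }(l-1)\tau\le u<t.$$
Then $I_{t+1}\le I_t$, and $I_{t+1}$ is determined by the first $t$ rounds. By (12) and (13),
$$\mathbb E[I_{t+1}E_{l,t+1}^2]\le(1-\gamma^2/4)\,\mathbb E[I_tE_{l,t}^2]+5\Delta/\gamma^2.$$
Starting from (12), we obtain for $t\ge l\tau-1$
$$\mathbb E[I_tE_{l,t}^2]\le4e^{-\gamma^2(\tau-1)/4}+20\Delta/\gamma^4.$$
Now use (14), Markov's inequality and $\tau-1\ge T/L-2$. For $l\tau\le t+1\le T$, they give
$$\mathbb P[I_{t+1}=1,\ U_{l,t+1}>\epsilon]\le\frac N{\gamma^2\epsilon^2}\Big(40e^{-\gamma^2T/(4L)}+\frac{123\Delta}{\gamma^4}\Big). \tag{16}$$

Suppose that $U_{L,T}>\epsilon$. Take the least $l$ such that $U_{l,t+1}>\epsilon$ for some $t$ with $l\tau\le t+1\le T$. Since $U_{0,u}=0$ for all $u$, we have $l\ge1$. By minimality, the event in (16) occurs for this pair $(l,t)$. A union bound over at most $LT$ pairs gives (7). ∎

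**Finite precision.** Suppose that after each round the state of an active input is rounded to a dyadic grid, with error at most $\sqrt\Delta$. The proof applies with $Z_t+\sqrt\Delta$ in place of $Z_t$ and $4\Delta$ in place of $\Delta$.

Comparing $A_t$ with the zero matrix in Step 3 shows that $\|A_t\|_F\le\sqrt N\max_i\|y_i-s_t(x_i)\|$. The states therefore grow at most exponentially in $T$, and they have polynomially many bits. The test in Step 2 and the kernel (5) need only rational linear algebra. This proves Remark (iii).

### B.3. Learning deep networks

*Proof of Theorem 2.* Take $\gamma$ and $r$ from Proposition 2, replace $\epsilon$ by $\min(\epsilon,r)$, and use the parameters (8) with $c$ in place of $L$. This is allowed because $L\le c$ and (7) increases with $L$. Theorem 1 gives both guarantees.

The algorithm uses $T(N+m)$ examples, passes each through at most $T$ layers, and performs linear algebra in dimension $D$. Projection onto the unit ball does not increase the distance to $f$. After projection, the squared distance on the inputs that exit is at most $4$. ∎

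*Proof of Corollary 1.* Take $z^l=q_l(\phi_{l-1})$, so that
$$g^l(x,s)=q_l\Big(Ex+\sum_{j<l}V_js^j\Big),\qquad R=w^\top[V_1,\dots,V_L],\qquad U=w^\top E.$$
At the true activations, the diagonal blocks of $H^{-1}$ are identities. Its block $(l,j)$ with $j<l$ is
$$Dq_l(\phi_{l-1})\,\frac{\partial\phi_{l-1}}{\partial\phi_j}\,V_j.$$
If $\|s-z(x)\|\le1$, the arguments of the $q_l$ are polynomially bounded, and hence so are their first and second derivatives. Thus the target is of type (a) with $\kappa=\mathrm{poly}(c,p,\Lambda)$. ∎

*Proof of Corollary 2.* Let $p_j$ be the multilinear extension of gate $j$, and put $g_j=3p_j^2-2p_j^3$. At Boolean points, $g_j$ computes the gate and has zero gradient. Hence $H(x,z(x))=I$. The other bounds in (3) hold with $\kappa=O(h)$, and the degree is bounded. ∎

*Proof of Corollary 3.* Continue $\sigma$ along its tangent lines outside $[-B,B]$. This does not change $z$ on $\mathcal X$. Then $4\le\theta'\le4e^B$, and $\theta'$ is $16e^{2B}$-Lipschitz. Also $H=\operatorname{diag}\theta'(s)-W$, and at the true activations $H^{-1}=\partial z/\partial b$.

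Let $Y$ be the $j$-th basis vector times the revealed bit. Then $\mathbb E[Y\mid X]=z(X)/h$. Apply case (b) of Theorem 2 with $k=1$ and accuracy $\epsilon/h$. ∎

*Proof of Proposition 3.* Write the pseudorandom function on $n$ bits as a NAND formula of polynomial size, whose leaves are input bits or constants.

For the first part, encode the formula as in Corollary 2, and let $R$ select the output gate. The label is the value of the pseudorandom function, so a learner would predict it.

For the second part, put $a=2^{-n}$, and let $n_v$ be the number of leaves below node $v$. A leaf neuron equals $a$ times its bit. For a gate $v$ with children $v',v''$, put
$$z_v=a^{n_v}-z_{v'}z_{v''}.$$
Then $z_v$ is $a^{n_v}$ times the Boolean value of $v$. Append to the root a chain of $n\cdot n_{\rm root}$ neurons, each twice the previous one. The last neuron equals the output bit.

This network has polynomial size $h$, degree $2$, and values in $[0,1]$. It satisfies the last two bounds of (3) with $\kappa=O(h)$. Let $Y$ be the $j$-th basis vector with probability $z_j/h$, and zero with the remaining probability. Then $R=I/h$.

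The chain neurons are known multiples of the output bit, and every other neuron is at most $2^{-n}$. Given an example of the pseudorandom function, we can therefore sample $Y$ to within total variation $2^{-n}$. This error is negligible over polynomially many examples.

Run the learner with $\epsilon=1/(100h^2)$, multiply the last coordinate of its hypothesis by $h$, and round. Whenever the learner succeeds, the result differs from the output bit with probability at most $1/25$. The overall prediction probability exceeds $2/3$, a contradiction. ∎
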